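\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dev}{\mathbb{D}}
\newcommand{\lfs}{\mathcal{L}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\pout}{P_o}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\texttt{RWR}}
\newcommand{\awp}{\texttt{AWP}}

\title{Approximating a Distribution using Weight Queries:\\
An Optimal Factor for Arbitrary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to reweight a data set so that it matches a target distribution
which is accessible only through weight queries. The examples are the leaves of
a tree, and the reweighting is given by a pruning of size $K$. Barak and Sabato
approximate the best such pruning using $K-1$ queries of internal nodes and
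$\tilde O(K^3/\dev^2)$ queries of examples, where $\dev$ is the error of the
output. Their guarantee requires the error to shrink by a fixed factor along
every edge of the tree.

We remove this requirement. Our algorithm obtains an $O(\log K)$ approximation
on every tree, using the same $K-1$ queries of internal nodes and only
$O(K\log K/\dev)$ queries of examples. On trees that satisfy the earlier
requirement, its approximation factor does not depend on $K$. We prove that the
factor $\log K$ is optimal for general trees, even if $2^{\sqrt K}$ queries of
examples are allowed, and that the number of queries is optimal up to
logarithmic factors.
\end{abstract}

\section{Introduction}

A population of interest is sometimes available only through counts. A
database, for instance, may report how many of its records resemble a given one
without releasing any of them. \citet{BS21} modeled such access by \emph{weight
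queries}, and asked how to use them to reweight a given data set so that it
resembles the population. In their model, the examples are the leaves of a known
binary tree. A \emph{basic} query returns the target weight of one example, and
a \emph{higher-order} query returns the total weight under a node. The algorithm
selects a pruning of the tree with $K$ nodes, and spreads the true weight of
each of these nodes evenly over its leaves. The $\ell_1$ error of the result is
called the \emph{discrepancy} of the pruning.

In general, $K-1$ higher-order queries are needed just to weigh the selected
pruning. An algorithm with this budget therefore has nothing to spare for
exploration. The \awp\ algorithm of \citet{BS21} starts from the root and
repeatedly splits a node whose discrepancy is nearly maximal. Their main theorem
assumes that the tree has \emph{split quality} $q<1$, meaning that no node has
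more than $q$ times the discrepancy of its parent. For a parameter $\beta>1$, it
gives the approximation factor
\begin{equation}\label{eq:old}
  2\beta\Big(\frac{\log K}{\log(1/q)}+1\Big)
\end{equation}
with probability $1-\delta$. For fixed $\beta$, the number of basic queries is
$\tilde O(K^3\log(1/\delta)/\dev_{\pout}^2)$, where $\dev_{\pout}$ is the
discrepancy of the output $\pout$.

The split quality depends on the unknown target, and a single edge can ruin it.
In the experiments of \citet{BS21} it was usually equal or very close to one.
For general trees, they show that splitting the node of largest discrepancy can
lose a factor of $K/4$, and they leave open whether all greedy algorithms need a
restriction on the tree.

\textbf{Main results:} We give an algorithm that also works by irrevocable
top-down splits, and makes at most $K-1$ higher-order queries. With probability
$1-\delta$, it has all of the following properties (Theorem~\ref{thm:main}).
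\begin{itemize}
\item On \emph{every} tree, its approximation factor is $O(\log(K/\delta))$.
Thus, if greedy algorithms may use randomization and the discrepancies of
previously split nodes, no restriction on the tree is needed.
\item If the tree has split quality $q$, the factor is also $O(1/(1-q))$, and
the algorithm need not know $q$. Since $1/(1-q)\le 1+1/\ln(1/q)$, this removes
the $\log K$ from (\ref{eq:old}), at the price of a universal constant.
\item It makes $O(K\log(K/\delta)/\dev_{\pout})$ basic queries.
\end{itemize}
More generally, against the best pruning of a given size $k\le K$, the factor on
arbitrary trees is $O(\log\frac{2K}{(K-k+1)\delta})$. For constant $\delta$, we
prove a matching lower bound for all $k$ and $K$ (Theorem~\ref{thm:lowfactor}).
It applies to every algorithm with $K-1$ higher-order queries and $2^{\sqrt K}$
basic queries, whether or not it works top-down. We also show that the number of
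queries is optimal up to logarithmic factors (Theorem~\ref{thm:lowqueries}). The
improvements are asymptotic: our constants are explicit but large.

\subsection*{Related work}

We know of no improvement of the guarantees of \citet{BS21} in their model. The
closest other results concern adaptive tree approximation, where splitting a
node reveals the exact errors of its children. \citet{BD04} showed that
penalizing a node for the splits of its ancestors leads to near-best trees. For
subadditive errors, the algorithm of \citet{Binev18} with $K$ leaves is within a
factor $K/(K-k+1)$ of the best tree with $k$ leaves; see also \citet{BFV19}.
\citet{EEM26} obtain a factor of the same order for the largest-error rule,
assuming that each child keeps a fixed fraction of its parent's error. These
factors are linear in $K$ when $k=K$, and ours is logarithmic in them. We use
Binev's indicator, a sum of reciprocal errors along a path. As in these works,
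we compare the splits made only by the algorithm with those made only by the
optimum.

Our randomization is inspired by non-clairvoyant scheduling. \citet{KP03} and
\citet{BL04} interrupt jobs at random thresholds, so that an interrupted job is
likely to have an inverse-logarithmic fraction of its work left. Here the
``jobs'' branch, and their weights change as they are processed. The system of
reserves in Section~\ref{sec:main} and its analysis are designed to handle this.
Our lower bound on the approximation factor adapts the memoryless job sizes of
\citet{MPT94} to weight queries. We also use the stopping rule of
\citet{DKLR00}, and the device of ranking items by a value divided by a uniform
variable, which comes from priority sampling \citep{DLT07}.

\section{Setting and Notations}

We follow the model of \citet{BS21}. The data set $S$ is the set of leaves of a
known tree $T$, in which each internal node has two children. The unknown target
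is a probability vector $w^*$ on $S$. For a node $v$, let $\lfs_v$ be the set of
leaves under $v$, and define
\[
  w^*_v:=\sum_{x\in\lfs_v}w^*(x),\qquad \mu_v:=\frac{w^*_v}{|\lfs_v|},\qquad
  \dev_v:=\sum_{x\in\lfs_v}|w^*(x)-\mu_v|.
\]
A basic query returns $w^*(x)$ for a leaf $x$, and a higher-order query returns
$w^*_v$ for a node $v$.

We count a node as its own ancestor unless we say \emph{strict} ancestor, and
write $u\preceq v$ if $u$ is an ancestor of $v$. An \emph{antichain} is a set of
nodes none of which is a strict ancestor of another. A \emph{pruning} is an
antichain that contains an ancestor of every leaf. To \emph{split} a node of a
pruning is to replace it by its children. For $\dev_v$, and for the quantities
$a_v$ and $d_v$ defined below, a set in the subscript denotes a sum, as in
$\dev_G:=\sum_{v\in G}\dev_v$. A pruning $P$ induces the weighting that assigns
$\mu_v$ to each leaf under $v\in P$. The total variation distance of this
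weighting from $w^*$ is $\dev_P/2$. Let
\[
  \opt_k:=\min\{\dev_Q : Q\text{ is a pruning and }|Q|\le k\}.
\]
The tree has split quality $q\in(0,1)$ if $\dev_u\le q\dev_v$ whenever $u$ is a
child of $v$.

A split can increase the discrepancy. In the analysis we therefore use the error
of the best constant, $a_v:=\min_{c}\sum_{x\in\lfs_v}|w^*(x)-c|$. It satisfies
\begin{equation}\label{eq:a}
  a_v\le w^*_v,\qquad a_v\le\dev_v\le 2a_v,\qquad
  a_G\le a_v\ \text{ for every antichain $G$ in the subtree of $v$.}
\end{equation}
Indeed, the choices $c=0$ and $c=\mu_v$ give the two upper bounds on $a_v$. If
$c$ is optimal for $v$, then $|\lfs_v|\,|\mu_v-c|\le a_v$, so $\dev_v\le2a_v$.
Using this $c$ for every node of $G$ gives the last inequality.

\section{Estimating the Discrepancy}

Our algorithm needs discrepancies only up to a constant factor. The deviations
above and below $\mu_v$ have the same total, so
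\begin{equation}\label{eq:onesided}
  \dev_v=2\sum_{x\in\lfs_v}(\mu_v-w^*(x))_+,
\end{equation}
where $y_+:=\max(y,0)$. This identity also underlies the additive estimator of
\citet{BS21}. We obtain a multiplicative estimate by combining it with a
stopping rule.

Suppose that $w^*_v>0$ is known. A \emph{trial} at $v$ queries a uniformly
random $x\in\lfs_v$, and then \emph{succeeds} with probability
$(1-w^*(x)/\mu_v)_+$. Fix an integer $m\ge1$, let $M_v$ be the index of the
$m$'th success in a sequence of independent trials, and define
\[
  \hat\dev_v:=4m\,w^*_v/M_v .
\]
If $w^*_v=0$ or $M_v=\infty$, set $\hat\dev_v:=0$.

\begin{lemma}\label{lem:est}
With probability at least $1-2e^{-m/8}$, we have
$\dev_v\le\hat\dev_v\le4\dev_v$.
\end{lemma}
\begin{proof}
If $\dev_v=0$, no trial succeeds and $\hat\dev_v=0$. Otherwise, by
(\ref{eq:onesided}), a trial succeeds with probability $\psi:=\dev_v/(2w^*_v)$,
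and the required event is $m/(2\psi)\le M_v\le 2m/\psi$. If $M_v<m/(2\psi)$,
then a binomial variable with mean at most $m/2$ is at least $m$. If
$M_v>2m/\psi$, then a binomial variable with mean at least $2m-1$ is at most
$m-1$. By the multiplicative Chernoff bounds, these events have probabilities at
most $e^{-m/6}$ and $e^{-m/8}$, respectively.
\end{proof}

We regard an infinite sequence of trials as drawn in advance at each node,
independently across nodes. Thus $\hat\dev_v$ is defined for all $v$, although
the algorithm reveals only a prefix of each sequence.

\section{Main result: the \alg\ algorithm}\label{sec:main}

The algorithm \alg\ (Reweighting With Reserves) is listed in
Alg.~\ref{alg:main}. Its inputs are the tree $T$, the pruning size $K\ge2$, the
size $k\in\{1,\ldots,K\}$ of the prunings to compete with, a confidence
parameter $\delta\in(0,1)$, and a tolerance $\epsilon\in[0,1]$. The setting of
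\citet{BS21} is $k=K$ and $\epsilon=0$. Define
\[
  \lambda:=K-k+1,\qquad m:=\Big\lceil 8\ln\frac{8K}{\delta}\Big\rceil,\qquad
  p:=\Big\lceil\log_2\frac{4K}{\lambda\delta}\Big\rceil\ge3,\qquad
  \kappa:=1400p .
\]
\alg\ maintains a pruning $P$ and a \emph{scale} $s$, which is a power of two.
It splits a node only if the node is \emph{ready} and belongs to no
\emph{reserve}. If there is no such node, it halves the scale. We now define
these two notions.

\paragraph{Ready nodes.} With the convention $1/0=\infty$, let
\[
  d_v:=\min_{u\preceq v}\hat\dev_u,\qquad t(v):=\sum_{u\preceq v}\frac1{d_u}.
\]
A node $v\in P$ is \emph{ready} if $t(v)\le K/s$. A ready node remains ready
until it is split, and a leaf is never ready.

Readiness is tested as follows. If $w^*_v=0$, then $v$ is not ready. Otherwise,
let $t^-(v)$ be the value of $t$ at the parent of $v$, or $0$ if $v$ is the
root. This value is known and at most $K/s$, since the parent was ready. Resume
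the trials at $v$, stopping when the $m$'th success has been seen or when the
total number of trials at $v$ has reached
\begin{equation}\label{eq:cap}
  \big\lfloor 4m\,w^*_v\,(K/s-t^-(v))\big\rfloor .
\end{equation}
If the $m$'th success has been seen, then $d_v$ and $t(v)$ are known. If not,
then $1/d_v\ge M_v/(4mw^*_v)>K/s-t^-(v)$, so $v$ is not ready.

\paragraph{Reserves.} When a node $v$ is first found to be ready, it receives an
independent variable $\xi_v$, uniform on $(0,1)$. For a \emph{level} $b>0$, call
$v$ \emph{$b$-light} if $d_v\le b/\kappa$. For a ready $b$-light node $v$,
define
\[
  t_b(v):=\sum_{u\preceq v:\ u\text{ is $b$-light}}\frac1{d_u},\qquad
  t_b^-(v):=t_b(v)-\frac1{d_v},
\]
and
\begin{equation}\label{eq:tau}
  \tau_b(v):=\max\bigg\{t_b(v),\
  \Big(\frac{t_b(v)^p-t_b^-(v)^p}{\xi_v}\Big)^{1/p}\bigg\}.
\end{equation}
Each level $b\in\{s,s/2,s/4,\ldots\}$ has two lists of ready nodes of $P$:
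\begin{itemize}
\item the \emph{random list} consists of those that are $b$-light, ranked by
decreasing $\tau_b$;
\item the \emph{plain list} consists of those with $d_v\le b$, ranked by
increasing $d_v$.
\end{itemize}
Ties are broken by a fixed order on the nodes of $T$. The \emph{reserve} of a
list is its shortest prefix $F$ with $d_F\ge b$, or the whole list if there is
no such prefix. Ready nodes have $d_v\ge s/K$, so only $O(\log K)$ lists are
non-empty at any time.

\begin{algorithm}[t]
\caption{\alg: Reweighting With Reserves}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,K,k,\delta,\epsilon$.
\STATE $P\leftarrow\{\text{the root of }T\}$; $s\leftarrow1$.
\WHILE{$|P|<K$ and $40s>\epsilon$}
  \STATE Test the nodes of $P$ for readiness, and draw $\xi_v$ for each newly
  ready node $v$.
  \STATE Compute the two reserves of each level $b\in\{s,s/2,\ldots\}$.
  \IF{some ready node is in none of the reserves}
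    \STATE Split the first such node in the fixed order.
    \STATE Query the weight of one child, and obtain the other by subtraction.
  \ELSE
    \STATE $s\leftarrow s/2$.
  \ENDIF
\ENDWHILE
\STATE \textbf{return} $\pout:=P$, together with the weights of its nodes.
\end{algorithmic}
\end{algorithm}

The purpose of the reserves is as follows. The algorithm cannot avoid making
some splits that the optimal pruning does not make. We will show that at a
suitable level, the optimal pruning makes even more splits below the nodes that
are held back. Hence the algorithm cannot run out of splits while this level is
in force. The suitable level depends on $\opt_k$, which is unknown. However, the
sizes of the reserves form a geometric series, so all levels up to $s$ can be
enforced together.

\begin{theorem}\label{thm:main}
Let $T$ and $w^*$ be arbitrary, and suppose that
$\max\{\epsilon,\opt_K\}>0$. With probability at least $1-\delta$, \alg\
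terminates with a pruning $\pout$ of size at most $K$, and the following hold.
\begin{itemize}
\item $\dev_{\pout}\le\max\{\epsilon,\ 320\kappa\,\opt_k\}$, where
$\kappa=O\big(\log\frac{2K}{(K-k+1)\delta}\big)$.
\item If $T$ has split quality $q<1$, then also
$\dev_{\pout}\le\max\{\epsilon,\ \frac{640}{1-q}\opt_K\}$.
\item \alg\ makes at most $K-1$ higher-order queries.
\item \alg\ makes at most
\[
  \frac{320\,mK}{\max\{\epsilon,\dev_{\pout}\}}
  =O\Big(\frac{K\log(K/\delta)}{\max\{\epsilon,\dev_{\pout}\}}\Big)
\]
basic queries.
\end{itemize}
\end{theorem}

The condition $\max\{\epsilon,\opt_K\}>0$ serves only to guarantee termination.
The query bound of \citet{BS21} is likewise infinite when the discrepancy is
zero.

\section{Analysis}\label{sec:analysis}

We first bound the discrepancy and the number of queries in terms of the scale.
We then show that the reserves force the final scale to be small.

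Let $E_0$ be the event that $\dev_v\le\hat\dev_v\le4\dev_v$ for every node $v$
that ever enters $P$.

\begin{lemma}\label{lem:E0}
We have $\P[E_0]\ge1-\delta/2$. Under $E_0$, every node $v$ that ever enters $P$
satisfies
\begin{equation}\label{eq:d}
  a_v\le d_v\le4\dev_v\le8a_v .
\end{equation}
\end{lemma}
\begin{proof}
At most $2K-1$ nodes enter $P$. No trial at a node is revealed before it enters,
so Lemma~\ref{lem:est} applies to the $i$'th entering node conditionally on the
past. Hence $E_0$ fails with probability at most $4Ke^{-m/8}\le\delta/2$. If $v$
enters $P$, then so did every $u\preceq v$, and
$\hat\dev_u\ge\dev_u\ge a_u\ge a_v$ by (\ref{eq:a}). Also
$d_v\le\hat\dev_v\le4\dev_v\le8a_v$.
\end{proof}

\begin{lemma}\label{lem:scale}
Under $E_0$, at all times $\dev_P\le40s$, and the number of basic queries made
so far is at most $4mK/s$.
\end{lemma}
\begin{proof}
We show that $a_P\le20s$, which suffices for the first claim by (\ref{eq:a}).
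This holds initially, and a split does not increase $a_P$. Consider an iteration
in which $s$ is about to be halved. Exchanging the order of summation and using
(\ref{eq:a}) and (\ref{eq:d}),
\[
  \sum_{v\in P:\,a_v>0}a_v\,t(v)\le\sum_u\frac{a_u}{d_u}\le2K,
\]
where $u$ ranges over the ancestors of the nodes in the first sum. Nodes that
are not ready have $t(v)>K/s$, so they contribute at most $2s$ to $a_P$. Every
ready node is in a reserve. A reserve $F$ of level $b$ has $a_F\le d_F\le2b$,
so the ready nodes contribute at most $4(s+s/2+\cdots)=8s$. Thus $a_P\le10s$
before the halving, as required.

For the second claim, let $n_u$ be the number of trials made so far at $u$. If
$u$ was split, then $n_u/w^*_u=M_u/w^*_u\le4m/d_u$. Together with
(\ref{eq:cap}), this gives
\[
  \sum_{u\preceq v}\frac{n_u}{w^*_u}\le 4m\,t^-(v)+4m\,(K/s-t^-(v))=\frac{4mK}{s}
  \qquad\text{for all $v\in P$ with $w^*_v>0$.}
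\]
Multiply by $w^*_v$ and sum over $v$. The nodes of $P$ under $u$ have total
weight $w^*_u$, so we get $\sum_un_u\le4mK/s$.
\end{proof}

The loop condition ensures $s>\epsilon/80$ at all times, and
Lemma~\ref{lem:scale} ensures $s\ge\opt_K/40$. Thus, under $E_0$ and the
assumption of Theorem~\ref{thm:main}, the algorithm terminates. Denote its final
scale by $s_o$. The next lemma states the only property of the reserves that we
still need.

\begin{lemma}\label{lem:persist}
Let $b\le s_o$ be a power of two, and consider one of the two lists of level
$b$. Suppose that some node of this list was split during the run, and let
$v^*$ be the first-ranked among all such nodes. Then there is a set
$F\subseteq\pout$ of nodes of this list, all ranked before $v^*$, with
$d_F\ge b$.
\end{lemma}
\begin{proof}
Level $b$ is in force throughout the run, and the relative rank of two nodes
never changes. Let $F$ be the reserve of the list in the iteration in which
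$v^*$ was split. Since $v^*\notin F$, we have $d_F\ge b$, and all nodes of $F$
are ranked before $v^*$. By the choice of $v^*$, none of them is ever split.
\end{proof}

We now compare the run with a fixed pruning $Q$ of size at most $K$. Let $A$ be
the set of nodes split by \alg, and let $A^*$ be the set of strict ancestors of
nodes of $Q$. Call the nodes of $A\setminus A^*$ \emph{wasted}, and denote
\[
  W:=|A\setminus A^*|,\qquad U:=|A^*\setminus A| .
\]
Every node outside $A^*$ has an ancestor in $Q$. By (\ref{eq:a}),
\begin{equation}\label{eq:outside}
  a_G\le a_Q\le\dev_Q\qquad\text{for every antichain $G$ disjoint from $A^*$.}
\end{equation}

Call the run \emph{critical} for $Q$ if $E_0$ holds, $|\pout|=K$ and $U\ge1$.
If $|\pout|<K$, then $40s_o\le\epsilon$. If $U=0$, then (\ref{eq:outside})
applies to $G=\pout$. Therefore,
\begin{equation}\label{eq:noncrit}
  \dev_{\pout}\le\max\{\epsilon,2\dev_Q\}\qquad
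  \text{if $E_0$ holds and the run is not critical.}
\end{equation}
In a critical run, $|A|=K-1$ and $|A^*|=|Q|-1$, so
\begin{equation}\label{eq:crit}
  W=U+K-|Q|\ge U\ge1 .
\end{equation}
Moreover, by (\ref{eq:d}) and (\ref{eq:outside}), each wasted node $u$ has
\begin{equation}\label{eq:wasted}
  0<d_u\le8\dev_Q .
\end{equation}
In particular, a run can be critical only if $\dev_Q>0$.

The plain lists give the bound in terms of the split quality.

\begin{lemma}\label{lem:q}
If $T$ has split quality $q<1$ and the run is critical for $Q$, then
$s_o\le16\dev_Q/(1-q)$.
\end{lemma}
\begin{proof}
We may assume that $s_o\ge8\dev_Q$. By (\ref{eq:wasted}), all wasted nodes
belonged to the plain list of level $s_o$. Apply Lemma~\ref{lem:persist} to this
list, and let $\theta:=d_{v^*}$. Each $v\in F$ is unsplit and has
$d_v\le\theta$, and $d_{F\setminus A^*}\le8\dev_Q$ by (\ref{eq:outside}). Hence
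\[
  U\ge|F\cap A^*|\ge(s_o-8\dev_Q)/\theta .
\]
Each wasted node $u$ has $\dev_u\ge d_u/4\ge\theta/4$. For $j\ge0$, let $G_j$ be
the set of wasted nodes with $q^{-j}\theta/4\le\dev_u<q^{-j-1}\theta/4$. By the
split quality, $G_j$ is an antichain. Thus $\dev_{G_j}\le2\dev_Q$, and
$|G_j|\le8q^j\dev_Q/\theta$. Summing over $j$ gives
$W\le8\dev_Q/((1-q)\theta)$. The lemma follows from $U\le W$.
\end{proof}

The next lemma, which uses the random lists, is the main step of the proof.

\begin{lemma}\label{lem:random}
Fix a pruning $Q$ with $|Q|\le k$. There is an event $E_1$ of probability at
least $1-\delta/2$, under which every run that is critical for $Q$ has
$s_o<8\kappa\dev_Q$.
\end{lemma}
\begin{proof}
We may assume that $\dev_Q>0$. Let $b$ be the smallest integer power of two with
$b\ge8\kappa\dev_Q$, and let $\sigma:=b/\kappa\ge8\dev_Q$. Since $s_o$ is a
power of two, it suffices to show that $s_o<b$. Write $\tau:=\tau_b$.

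Let $X$ be the set of $b$-light nodes that are found to be ready at some time
during the run. To each $v\in X$, attach the interval
$I_v:=[t_b^-(v),t_b(v))$, whose length is $1/d_v$. For $z>0$, let $h_z$ be the
probability density
\[
  h_z(y):=\frac{p\,y^{p-1}}{z^p}\,\one[0\le y\le z].
\]
Let $\pi_z(v)$ be the probability that $\tau(v)>z$, taken over $\xi_v$ alone. By
(\ref{eq:tau}),
\begin{equation}\label{eq:pi}
  \pi_z(v)=\int_{I_v}h_z\ \text{ if }t_b(v)\le z,\qquad
  \pi_z(v)=1\ge\int_{I_v}h_z\ \text{ otherwise.}
\end{equation}
Let $A^*_v$ be the set of nodes of $A^*$ in the subtree of $v$, and define
\[
  \rho_z(v):=\min\Big\{d_v,\ \frac{2p}{z}|A^*_v|\Big\},\qquad
  Z:=\Big\{2^{j/p}\frac{\lambda}{2\sigma}: j=0,1,\ldots,p^2\Big\}.
\]
Let $E_1$ be the event that for all $z\in Z$,
\begin{align}
  \sum_{v\in X:\,t_b(v)\le z}d_v\,\one[\tau(v)>z]
   &\le 2\sum_{v\in X:\,t_b(v)\le z}d_v\,\pi_z(v)+2p\sigma,\label{eq:up}\\
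  \sum_{v\in X}\rho_z(v)\,\one[\tau(v)>z]
   &\ge\frac12\sum_{v\in X}\rho_z(v)\,\pi_z(v)-2p\sigma.\label{eq:low}
\end{align}

\textbf{Claim 1}: $\P[E_1]\ge1-\delta/2$.

\textbf{Proof of Claim 1}: Condition on all the trial sequences. Then $d_v$,
$t_b(v)$, $\pi_z(v)$ and $\rho_z(v)$ are fixed functions of $v$. Reveal the
variables $\xi_v$ one at a time, in the order in which they are drawn. There are
at most $2K-1$ of them, and we pad the sums with zero terms if there are fewer.
The node that receives the next variable is determined by the earlier variables.
Thus each term on the left of (\ref{eq:up}) or (\ref{eq:low}) has the
corresponding summand on the right as its conditional mean. All terms lie in
$[0,\sigma]$, since the nodes of $X$ are $b$-light. By Lemma~\ref{lem:mart} in
Appendix~\ref{app:aux}, each inequality fails with probability at most
$e^{-2p}$. The total is at most $2(p^2+1)e^{-2p}\le2\cdot2^{-p}\le\delta/2$.
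This proves Claim 1.

\medskip
Assume for contradiction that $E_1$ holds, the run is critical, and $s_o\ge b$.
By (\ref{eq:wasted}), all wasted nodes are in $X$. Apply
Lemma~\ref{lem:persist} to the random list of level $b$, and let
$B:=\tau(v^*)$. Then:
\begin{itemize}
\item every split node of $X$ has $\tau(v)\le B$;
\item there is an antichain $F\subseteq X$ with $d_F\ge\kappa\sigma$, all of
whose nodes have $\tau(v)\ge B$.
\end{itemize}
We will show that $W\le\sigma B<U$, which contradicts (\ref{eq:crit}).

For $y\ge0$, define
\[
  X_y:=\{v\in X:y\in I_v\},\qquad f(y):=a_{X_y},\qquad
  \Phi(z):=\int_0^zf(y)h_z(y)\,dy .
\]
If $v\in X$, then all its $b$-light ancestors are in $X$, and their intervals
partition $[0,t_b(v))$ in order of depth. Hence each $X_y$ is an antichain, and
$v$ has exactly one ancestor in $X_y$ for every $y<t_b(v)$. By (\ref{eq:a}), $f$
is non-increasing. In addition,
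\begin{equation}\label{eq:intf}
  \int_0^\infty f(y)\,dy=\sum_{v\in X}\frac{a_v}{d_v}\le2K .
\end{equation}

\textbf{Claim 2}: $\lambda\le W\le\sigma B$.

\textbf{Proof of Claim 2}: The first inequality follows from (\ref{eq:crit}) and
$|Q|\le k$. A wasted node $u$ has $t_b(u)\le\tau(u)\le B$, so
$I_u\subseteq[0,B]$. Since $d_u|I_u|=1$, (\ref{eq:d}) and (\ref{eq:outside})
give
\[
  W=\int_0^B d_{X_y\cap(A\setminus A^*)}\,dy\le8\dev_Q B\le\sigma B .
\]

\textbf{Claim 3}: There is $z\in Z$ with $z\ge B$ and $\Phi(z)\ge29p\sigma$.

\textbf{Proof of Claim 3}: First consider any $z\in Z$ with $z<B$. All nodes of
$F$ have $\tau(v)>z$. Those with $t_b(v)>z$ have an ancestor in $X_z$, so they
contribute at most $8f(z)$ to $d_F$. This is at most $8\Phi(z)$, since $f$ is
non-increasing. By (\ref{eq:up}), (\ref{eq:pi}) and (\ref{eq:d}), the other
nodes of $F$ contribute at most
\[
  16\sum_{v\in X}a_v\int_{I_v}h_z+2p\sigma=16\Phi(z)+2p\sigma .
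\]
Hence $1400p\sigma\le24\Phi(z)+2p\sigma$, and so
\begin{equation}\label{eq:phi}
  \Phi(z)\ge58p\sigma\qquad\text{for all $z\in Z$ with $z<B$.}
\end{equation}
The largest point of $Z$ is $2^p\lambda/(2\sigma)\ge2K/\sigma$. Since
$h_z\le p/z$, (\ref{eq:intf}) shows that $\Phi\le p\sigma$ at this point. By
(\ref{eq:phi}), this point is at least $B$. The smallest point of $Z$ is less
than $B$, by Claim 2. Thus there are consecutive points $z'<B\le z$ in $Z$. On
$[0,z']$ we have $h_z=h_{z'}/2$, so $\Phi(z)\ge\Phi(z')/2\ge29p\sigma$. This
proves Claim 3.

\medskip
Fix this $z$, and let $\Delta:=z/(2p)$. The next claim converts error that
persists from $y$ to $y+\Delta$ into splits made by $Q$.

\textbf{Claim 4}: For all $y\ge0$,
$\sum_{v\in X_y}\rho_z(v)\ge f(y+\Delta)-\sigma$.

\textbf{Proof of Claim 4}: For $v\in X_y$, let $G_v:=X_{y+\Delta}\cap A^*_v$.
Let $y'\in[y,y+\Delta]$. Each $u\in G_v$ has an ancestor in $X_{y'}$, which lies
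on the path from $v$ to $u$. This ancestor is in $A^*_v$, because $A^*$ is
closed under taking ancestors. By (\ref{eq:a}) and (\ref{eq:d}), it follows that
$d_{X_{y'}\cap A^*_v}\ge a_{G_v}$. Therefore,
\[
  |A^*_v|\ge\sum_{u\in X\cap A^*_v}d_u|I_u|
  \ge\int_y^{y+\Delta}d_{X_{y'}\cap A^*_v}\,dy'\ge\Delta\,a_{G_v}.
\]
Since also $d_v\ge a_v\ge a_{G_v}$, we get $\rho_z(v)\ge a_{G_v}$. The sets
$G_v$, $v\in X_y$, partition $X_{y+\Delta}\cap A^*$. By (\ref{eq:outside}), the
rest of $X_{y+\Delta}$ contributes at most $\dev_Q\le\sigma$ to $f(y+\Delta)$.
This proves Claim 4.

\medskip
\textbf{Claim 5}: $U>\sigma B$.

\textbf{Proof of Claim 5}: By (\ref{eq:pi}), Claim 4 and a change of variable,
\[
  \sum_{v\in X}\rho_z(v)\pi_z(v)
  \ge\int_0^zh_z(y)\sum_{v\in X_y}\rho_z(v)\,dy
  \ge\int_{z/2}^zh_z(y-\Delta)f(y)\,dy-\sigma .
\]
For $y\in[z/2,z]$ we have $y-\Delta\ge(1-1/p)y$, and so
$h_z(y-\Delta)\ge(1-1/p)^{p-1}h_z(y)\ge h_z(y)/3$. On the remaining range, by
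(\ref{eq:intf}) and since $z\ge B\ge\lambda/\sigma$ and $2^p\ge4K/\lambda$,
\[
  \int_0^{z/2}h_z(y)f(y)\,dy\le\frac{p\,2^{1-p}}{z}\cdot2K\le p\sigma .
\]
Combining these bounds with Claim 3 and $p\ge3$ gives
\[
  \sum_{v\in X}\rho_z(v)\pi_z(v)\ge\frac{29p\sigma-p\sigma}{3}-\sigma\ge9p\sigma .
\]
A node $v\in X$ with $\tau(v)>z\ge B$ is never split, so it belongs to $\pout$.
The subtrees of these nodes are disjoint and contain no split node. Hence, by
(\ref{eq:low}),
\[
  U\ge\sum_{v\in X}|A^*_v|\,\one[\tau(v)>z]
   \ge\frac{z}{2p}\sum_{v\in X}\rho_z(v)\,\one[\tau(v)>z]
   \ge\frac{z}{2p}\Big(\frac92p\sigma-2p\sigma\Big)
   =\frac54\sigma z>\sigma B .
\]
This proves Claim 5.

Claims 2 and 5 give $U>W$, which is the required contradiction.
\end{proof}

The main theorem now follows from the lemmas above.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q$ attain $\opt_k$, and let $E_1$ be the event of Lemma~\ref{lem:random}
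for $Q$. With probability at least $1-\delta$, both $E_0$ and $E_1$ hold. Assume
that they do. Then the algorithm terminates, and $\dev_{\pout}\le40s_o$ by
Lemma~\ref{lem:scale}.

If the run is critical for $Q$, then Lemma~\ref{lem:random} gives
$\dev_{\pout}\le320\kappa\,\opt_k$. Otherwise, (\ref{eq:noncrit}) applies. This
proves the first item. The second follows in the same way from
Lemma~\ref{lem:q} and (\ref{eq:noncrit}), applied to a pruning that attains
$\opt_K$. The third holds since each split uses one higher-order query. The last
follows from Lemma~\ref{lem:scale}, since
$s_o\ge\max\{\epsilon,\dev_{\pout}\}/80$.
\end{proof}

\section{Lower bounds}

The following bounds hold for randomized algorithms that may query any nodes in
any order. The algorithm only has to name a pruning of size at most $K$, and is
not charged for learning its weights. The proofs are given in
Appendices~\ref{app:factor} and~\ref{app:queries}.

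\begin{theorem}\label{thm:lowfactor}
There is a constant $c>0$ such that for all $k\le K$ with $K/(K-k+1)\ge1/c$,
there are a tree and a distribution over targets with the following property.
For every algorithm that makes at most $K-1$ higher-order queries and at most
$2^{\sqrt K}$ basic queries, with probability at least $0.9$,
\[
  \opt_K\ge\frac1K\qquad\text{and}\qquad
  \dev_{\pout}\ge c\,\ln\Big(\frac{K}{K-k+1}\Big)\opt_k .
\]
\end{theorem}

Since $\opt_K\ge1/K$, for large $K$ the budget of $2^{\sqrt K}$ exceeds any
fixed polynomial in $K$ and $1/\dev_{\pout}$. Thus, for constant $\delta$, the
first item of Theorem~\ref{thm:main} is optimal up to a constant among all
algorithms with such a query bound. For $k=K$, this remains true whenever
$1/\delta$ is polynomial in $K$.

\begin{theorem}\label{thm:lowqueries}
Let $0<\epsilon\le2^{-14}$, $\zeta\in[0,\epsilon]$ and
$K\ge\log_2(1/\epsilon)$. There are a tree and a distribution over targets, all
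with $\zeta/2\le\opt_K\le\zeta$, such that every algorithm that makes at most
\[
  \frac{K}{1024\,\epsilon\log_2(1/\epsilon)}
\]
queries of both types together obtains $\dev_{\pout}\le\epsilon$ with
probability at most $1/4$.
\end{theorem}

Taking $\epsilon=r\zeta$ shows that an approximation factor of $r$ requires
$\tilde\Omega(K/(r\,\opt_K))$ queries. Hence the last item of
Theorem~\ref{thm:main} is optimal up to logarithmic factors, both for the
additive and for the multiplicative guarantee.

\section{Conclusions}

With $K-1$ higher-order queries and polynomially many basic queries, the best
approximation factor for arbitrary trees is $\Theta(\log K)$. It is attained by
a top-down algorithm whose number of basic queries is nearly optimal. We do not
know whether the dependence of the factor on the split quality is optimal, or
its dependence on very small $\delta$. We have not evaluated \alg\ empirically,
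and practical use would call for smaller constants.

\appendix

\section{Proof of Theorem~\ref{thm:lowfactor}}\label{app:factor}

\begin{proof}
Define
\[
  \eta:=\max\Big\{\frac{K-k+1}{K},\,K^{-1/7}\Big\},\quad
  n:=\Big\lceil\frac{100}{\eta^2}\Big\rceil,\quad
  g:=\lceil2\sqrt K\rceil,\quad \gamma:=\frac{(1-2\eta)n}{K}.
\]
Note that $k\ge(1-\eta)K$ and $\ln(1/\eta)\ge\frac17\ln\frac K{K-k+1}$. By
choosing $c$ small, we may assume that $\eta$ is sufficiently small and $K$ is
sufficiently large. Since $n\le101K^{2/7}$ and $\eta K\ge K^{6/7}$, we then have
\[
  \eta\le e^{-24},\qquad \gamma\le\tfrac12,\qquad n(g+1)\le\eta K,\qquad
  n(2K+2^{\sqrt K})2^{-g}\le0.01 .
\]

Take any binary tree with $n$ leaves, and replace each leaf by a complete binary
tree of depth $g+K$, called a \emph{block}. Independently for each block $i$,
draw a uniform leaf $x_i$ and an independent geometric variable $L_i\ge1$ with
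$\P[L_i>j]=(1-\gamma)^j$. Let $L_i':=\min\{L_i,K\}$, and let $u_i$ be the
ancestor of $x_i$ at depth $g+L_i'$ in the block. The target spreads weight
$1/n$ evenly over the leaves under each $u_i$, and is zero elsewhere.

If $v$ is a strict ancestor of some $u_i$, then at least half of its leaves have
zero weight, so $\dev_v\ge w^*_v$ by (\ref{eq:onesided}). Hence every pruning
$P$ satisfies
\begin{equation}\label{eq:miss}
  \dev_P\ge\frac1n\,\big|\{i:u_i\text{ has a strict ancestor in }P\}\big| .
\end{equation}

\textbf{Claim 1}: With probability at least $0.98$, $\dev_{\pout}\ge\eta$.

\textbf{Proof of Claim 1}: We may assume that the algorithm respects its budgets
and outputs a pruning of size at most $K$ on every sequence of answers. We run
it against a modified oracle. Block $i$ is \emph{open} until the $L_i$'th
higher-order query to one of its nodes is made. While it is open, a basic query
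in it is answered by $0$. A higher-order query to a node $v$ in it is answered
by $1/n$ if $v\preceq x_i$, and by $0$ otherwise. All other queries, including
the one that closes the block, are answered truthfully.

Call block $i$ \emph{hit} if a node in the subtree of $u_i$ is queried while the
block is open, or if the block is never closed and the output contains such a
node. If no block is hit, then all answers are truthful, and the modified run is
the true run.

To bound the probability that block $i$ is hit, fix the random bits of the
algorithm, all the $L_j$, and $x_j$ for $j\ne i$. As long as block $i$ is open,
the run is determined by fewer than $L'_i$ binary answers. There are thus at
most $2^{L_i'}$ possibilities for this part of the run, each of which queries or
outputs at most $2K+2^{\sqrt K}$ nodes. A given node lies in the subtree of
$u_i$ with probability at most $2^{-g-L_i'}$. By a union bound, some block is
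hit with probability at most $n(2K+2^{\sqrt K})2^{-g}\le0.01$.

Next, fix the random bits and all the $x_j$. The answers in an open block do not
depend on its $L_i$. Since the geometric distribution is memoryless, each
higher-order query to an open block closes it with probability $\gamma$,
conditionally on the past. The number of closed blocks is therefore
stochastically dominated by a $\mathrm{Binomial}(K,\gamma)$ variable, which has
mean $(1-2\eta)n$ and variance at most $n$. By Chebyshev's inequality, at least
$\eta n$ blocks remain open, except with probability $1/(\eta^2n)\le0.01$. If a
block remains open and is not hit, then $u_i$ has a strict ancestor in $\pout$.
Claim 1 now follows from (\ref{eq:miss}).

\medskip
\textbf{Claim 2}: With probability at least $0.93$,
$\opt_k\le960\eta/\ln(1/\eta)$.

\textbf{Proof of Claim 2}: Let $\alpha:=24\eta/\ln(1/\eta)\le\eta$, and let
$\ell$ be the smallest integer with $(1-\gamma)^\ell\le\alpha$. Since
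$\gamma\le1/2$, we have $\P[L_i>\ell]\in[\alpha/2,\alpha]$ and
$\ell\ge\ln(1/\eta)/(2\gamma)$. Thus
\[
  \E\big[L_i\one[L_i>\ell]\big]\ge\ell\alpha/2\ge6\eta/\gamma .
\]
It follows that $Y:=\sum_iL_i\one[L_i\le\ell]$ has mean at most
$(1-6\eta)n/\gamma$. Its variance is at most $n\E[L_1^2]\le2n/\gamma^2$. By
Chebyshev's inequality, with probability at least $0.98$,
\[
  Y\le(1-5\eta)n/\gamma\le(1-3\eta)K .
\]
By Markov's inequality, with probability at least $0.95$, at most $20\alpha n$
blocks have $L_i>\ell$.

Suppose that both events hold. Start with the pruning formed by the roots of the
blocks, and in each block with $L_i\le\ell$, split all strict ancestors of
$u_i$. The resulting pruning has size at most $n+ng+Y\le(1-2\eta)K\le k$. The
refined blocks contribute no discrepancy, and each other block contributes at
most $2/n$. Hence $\opt_k\le40\alpha$, which proves Claim 2.

\medskip
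\textbf{Claim 3}: With probability at least $0.99$, $\opt_K\ge1/K$.

\textbf{Proof of Claim 3}: The sum $\sum_iL_i$ has mean $n/\gamma$ and variance
at most $n/\gamma^2$, while $K=(1-2\eta)n/\gamma$. By Chebyshev's inequality,
with probability at least $0.99$ we have $\sum_iL_i\ge K$, and hence
$\sum_iL_i'\ge K$. A pruning of size at most $K$ is obtained by at most $K-1$
splits, so it then contains a strict ancestor of some $u_i$. By (\ref{eq:miss}),
its discrepancy is at least $1/n\ge1/K$. This proves Claim 3.

\medskip
With probability at least $0.9$, the events of all three claims hold. Then
$\dev_{\pout}\ge\frac{\ln(1/\eta)}{960}\opt_k$, and the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lowqueries}}\label{app:queries}

\begin{proof}
Let $H:=\lfloor\log_2(1/\epsilon)\rfloor-2$ and $n:=\lfloor K/(H+2)\rfloor$.
Then $4\epsilon\le2^{-H}\le8\epsilon$ and $n\ge K/(2\log_2(1/\epsilon))$. Take
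any binary tree with $n$ leaves, and replace each leaf by a complete binary tree
of depth $H$, called a block. Call the $2^H$ bottom nodes of a block its
\emph{sites}. Give each site two children, called \emph{cells}. Each cell is the
root of a copy of one fixed complete binary tree with at least $2K$ pairs of
sibling leaves.

In each block, independently, choose a uniformly random \emph{special} site.
Each cell has weight $\omega:=1/(n2^{H+1})$, except that the two cells of a
special site have weights $0$ and $2\omega$. The weight of a cell is divided
evenly between its pairs of sibling leaves, and within each pair in the ratio
$(1-\zeta):(1+\zeta)$.

Splitting all ancestors of the special sites gives a pruning of size
$n(H+2)\le K$ and discrepancy $\zeta$. Conversely, a pruning of size at most $K$
leaves at least half of the pairs in each cell unsplit. The parent $v$ of a pair
has $a_v=\zeta w^*_v$, so (\ref{eq:a}) gives $\opt_K\ge\zeta/2$.

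Every ancestor $v$ of a site has $\mu_v=1/|S|$. By (\ref{eq:onesided}), the
empty cell of an unsplit special site therefore contributes
$2\omega\ge4\epsilon/n$ to the discrepancy. Thus $\dev_{\pout}\le\epsilon$
requires splitting at least $3n/4$ special sites.

Say that a site is \emph{probed} when a node strictly below it is queried. At
the end of the run, regard the sites split by the output as probed too, in a
fixed order. Until the special site of a block is probed, the answers do not
depend on its location. Hence it is among the first $2^H/8$ distinct probed
sites of its block with probability at most $1/8$. By Markov's inequality, this
happens in $n/2$ or more blocks with probability at most $1/4$.

Let $N$ be the query budget in the theorem. Since $\epsilon\le2^{-14}$, we have
$K\le N$, so the number of probed sites is at most $N+K\le2N\le n2^H/32$. Hence
at most $n/4$ blocks have more than $2^H/8$ probed sites. It follows that with
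probability at least $3/4$, fewer than $3n/4$ special sites are probed, in which
case $\dev_{\pout}>\epsilon$.
\end{proof}

\section{An auxiliary lemma}\label{app:aux}

The following martingale form of the Chernoff bounds is standard.

\begin{lemma}\label{lem:mart}
Let $Y_1,\ldots,Y_n\in[0,\sigma]$ be adapted to a filtration $(\mathcal F_i)$,
and let $y_i:=\E[Y_i\mid\mathcal F_{i-1}]$. For every $r>0$, each of the
inequalities
\[
  \sum_iY_i\le2\sum_iy_i+r\sigma,\qquad
  \sum_iY_i\ge\frac12\sum_iy_i-r\sigma
\]
fails with probability at most $e^{-r}$.
\end{lemma}
\begin{proof}
For $x\in[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Therefore
$\E[e^{Y_i/\sigma}\mid\mathcal F_{i-1}]\le e^{2y_i/\sigma}$ and
$\E[e^{-Y_i/\sigma}\mid\mathcal F_{i-1}]\le e^{-y_i/(2\sigma)}$. It follows that
$\exp(\sum_i(Y_i-2y_i)/\sigma)$ and $\exp(\sum_i(y_i/2-Y_i)/\sigma)$ each have
expectation at most one. Markov's inequality completes the proof.
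\end{proof}

\end{document}
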